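# Efficiency limits of nonadaptive quantum state estimation from one Gaussian integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zhu's theorem on state estimation with informationally overcomplete measurements. The theorem identifies the optimal reconstruction and the optimal nonadaptive measurement. It also shows that, near the boundary of the state space, the Hilbert–Schmidt error of this measurement stays finite while its error in every monotone metric diverges. We write the Fisher information of the covariant measurement, at an arbitrary state, as a one-dimensional integral of a positive rational function. The exact limiting errors can be read off from this integral. Bounding its integrand proves the divergence on the whole boundary, at a rate independent of the measurement.

## I. Introduction

In the basic form of quantum state estimation, the same measurement is applied to $N$ copies of a $d$-level state $\rho$. If the outcome probabilities determine $\rho$, the measurement is *informationally complete* (IC). This requires $d^2$ outcomes, and it is natural to ask how much is gained by using more. The extreme case is the *covariant measurement*, which has one outcome for each pure state, with uniform weight.

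Zhu [1] answered this question in terms of the mean-square error (MSE), weighted mean-square errors (WMSEs), and the volume of the uncertainty ellipsoid. We collect his conclusions in one statement. Errors are scaled by $N$, and averages are taken over unitarily equivalent true states. The remaining definitions are given in Secs. II and III.

**Theorem.** *Let $d\ge2$, and let $\rho$ have full rank and smallest eigenvalue $\lambda$.*

1. *For any IC measurement, the least scaled MSE matrix of a linear unbiased estimator at $\rho$ is the inverse Fisher information matrix. Exactly one set of reconstruction operators attains it, namely Eq. (6). The maximum-likelihood estimator (MLE) attains it as $N\to\infty$.*
2. *The covariant measurement minimizes the average scaled WMSE for every unitarily invariant weighting. It also minimizes the average log volume of the uncertainty ellipsoid.*
3. *If $\rho$ tends to $P/r$, where $P$ is a projector of rank $r<d$, then the scaled MSE of the covariant measurement tends to $d^2+2d-1-(d^2+1)/r$. For $r=1$, the scaled MSE matrix tends to a projector of rank $2(d-1)$.*
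4. *For every IC measurement and every monotone Riemannian metric, normalized as in Eq. (17), the average scaled WMSE is at least $[16d(d+1)\lambda\ln(1/\lambda)]^{-1}$. In particular, it diverges at the boundary of the state space.*

Most of the labor in Ref. [1] goes into parts 3 and 4. There the frame superoperator is computed along the segments joining $1/d$ to $P/r$. Its entries are trigonometric integrals with gamma-function coefficients, evaluated by a reduction formula. The superoperator is then projected and diagonalized, the Bures error is computed exactly, and other monotone metrics are handled through the minimality of the Bures metric. Part 1 rests on a lemma about pseudoinverses and on Fisher's theorem. Part 2 rests on the operator convexity of $1/x$ and $-\ln x$.

Several pieces of the theorem appear elsewhere. Optimal reconstruction operators go back to Scott [2] and to D'Ariano and Perinotti [3], and were rederived with Lagrange multipliers in Ref. [4]. The pure-state model was solved by Hayashi [5], and the difficulty near the boundary was noticed for qubits in Ref. [6]. The Fisher information of Haar-random measurements has since been computed block by block at the states $P/r$ [7], and studied for depolarized pure states [8] and for pure states [9]. For the direction of a qubit, the covariant measurement is the unique minimax choice among fixed measurements [10].

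In this paper one identity, Lemma 1, replaces the calculation behind parts 3 and 4. Part 3 then reduces to $\int_0^\infty(1+t)^{-m}dt=1/(m-1)$. Part 4 needs neither a spectrum nor a comparison between metrics. Both parts are obtained for every approach to the limit, not only along segments. Parts 1 and 2 follow from an orthogonality relation and scalar inequalities. The only outside fact used about quantum states is the standard form of a monotone metric on commuting directions.

The individual techniques are known. The device behind Lemma 1 is standard for ratios of Gaussian quadratic forms [11], and integrals of the same type give the fourth moments of the Gaussian adjusted projected measure [12]. The orthogonality argument is that of the Gauss–Markov theorem (compare Ref. [2]), and the expansion of the likelihood equation is classical [13]. In part 2 we keep Zhu's idea of symmetrizing the measurement and combine it with tangent-line bounds familiar from optimal design [14].

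Section II proves part 1, and Sec. III proves parts 2–4. Section IV illustrates the method with a qubit, and Sec. V concludes. Two short proofs are given in the appendices.

## II. Optimal reconstruction for a given measurement

### A. Linear estimators

Hermitian operators carry the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the associated norm $\|X\|$. The traceless ones form a subspace $\mathcal T$. We write $|X\rangle\!\rangle\langle\!\langle Y|$ for the superoperator $Z\mapsto\langle Y,Z\rangle X$, and $\operatorname{Tr}$ and $\operatorname{Det}$ for the trace and determinant of a superoperator.

A measurement consists of nonzero operators $\Pi_\xi\ge0$ with $\sum_\xi\Pi_\xi=1$. Its outcome probabilities are $p_\xi=\langle\Pi_\xi,\rho\rangle>0$. For continuous outcomes, sums stand for integrals and uniqueness holds up to null sets.

Hermitian operators $\Theta_\xi$ are *reconstruction operators* if

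$$\sum_\xi\langle\Pi_\xi,X\rangle\,\Theta_\xi=X\quad\text{for all Hermitian }X. \tag{1}$$

This says that the sample mean of the $\Theta_\xi$ is an unbiased estimator of the state. Its scaled MSE matrix is

$$\mathcal C=\sum_\xi p_\xi\,|\Theta_\xi-\rho\rangle\!\rangle\langle\!\langle\Theta_\xi-\rho|. \tag{2}$$

The scaled MSE is $\operatorname{Tr}\mathcal C$. The scaled WMSE for a weighting $\mathcal W\ge0$ is $\operatorname{Tr}(\mathcal W\mathcal C)$. The volume of the uncertainty ellipsoid is a constant times $(\operatorname{Det}\mathcal C)^{1/2}$, with the determinant taken on $\mathcal T$.

### B. The best linear unbiased estimator

Define the *score* $L_\xi\in\mathcal T$ and the *Fisher information matrix* $F$ by

$$L_\xi=\frac{\Pi_\xi-\operatorname{tr}(\Pi_\xi)/d}{p_\xi},\qquad F=\sum_\xi p_\xi\,|L_\xi\rangle\!\rangle\langle\!\langle L_\xi|. \tag{3}$$

Then $\sum_\xi p_\xi L_\xi=0$, and $\langle\Pi_\xi,X\rangle=p_\xi\langle L_\xi,X\rangle$ for $X\in\mathcal T$. Hence $\langle X,FX\rangle=\sum_\xi\langle\Pi_\xi,X\rangle^2/p_\xi$ on $\mathcal T$, and $F$ is invertible there when the measurement is IC. We extend $F^{-1}$ by zero on multiples of the identity.

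The operators

$$\Theta^*_\xi=\rho+F^{-1}L_\xi \tag{4}$$

satisfy Eq. (1). Indeed, its left side equals $\rho$ for $X=\rho$, and equals $F^{-1}FX=X$ for $X\in\mathcal T$.

Let $\Theta_\xi=\Theta^*_\xi+R_\xi$ be any other solution. Subtracting the two instances of Eq. (1) for $X\in\mathcal T$ gives $\sum_\xi p_\xi|R_\xi\rangle\!\rangle\langle\!\langle L_\xi|=0$. So the cross terms in Eq. (2) vanish, and

$$\mathcal C=F^{-1}+\sum_\xi p_\xi\,|R_\xi\rangle\!\rangle\langle\!\langle R_\xi|. \tag{5}$$

Thus $\mathcal C\ge F^{-1}$, with equality exactly when all $R_\xi$ vanish. Equation (4) therefore defines the best linear unbiased estimator (BLUE).

To recover the form given in Ref. [1], let $\mathcal F=\sum_\xi|\Pi_\xi\rangle\!\rangle\langle\!\langle\Pi_\xi|/p_\xi$ be the frame superoperator. Since $p_\xi\Theta_\xi^*=(|\rho\rangle\!\rangle\langle\!\langle\rho|+F^{-1})\Pi_\xi$, Eq. (1) says that the superoperator in parentheses inverts $\mathcal F$. Hence

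$$\Theta^*_\xi=p_\xi^{-1}\mathcal F^{-1}\Pi_\xi,\qquad F^{-1}=\mathcal F^{-1}-|\rho\rangle\!\rangle\langle\!\langle\rho|. \tag{6}$$

### C. Relation to maximum likelihood

The BLUE is tuned to the true state, whereas the MLE is not. Nevertheless, a Taylor expansion (Appendix B) shows that

$$\mathrm E\,\|\hat\rho_{\rm ML}-\hat\rho_{\rm BLUE}\|^2=O(N^{-2}). \tag{7}$$

Since $\mathrm E\|\hat\rho_{\rm BLUE}-\rho\|^2=\operatorname{Tr}(F^{-1})/N$, the Cauchy–Schwarz inequality shows that the scaled MSE matrix of the MLE is $F^{-1}+O(N^{-1/2})$. This completes the proof of part 1.

From now on, the scaled MSE matrix of a measurement means $F^{-1}$. By the Cramér–Rao inequality [13], the lower bounds below apply to all unbiased estimators. They also cover nonadaptive schemes that use different measurements on different copies, since the Fisher information per copy is then that of the mixture of those measurements.

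## III. Power and limitation of nonadaptive measurements

The covariant measurement has outcomes $d\,|\psi\rangle\langle\psi|\,\mathrm d\mu(\psi)$, where $\mu$ is the uniform probability measure on unit vectors. Its Fisher information matrix $G=G(\rho)$ is given by

$$\langle X,GX\rangle=d\int\frac{\langle\psi|X|\psi\rangle^2}{\langle\psi|\rho|\psi\rangle}\,\mathrm d\mu(\psi),\qquad X\in\mathcal T. \tag{8}$$

This formula defines a positive definite $G(\rho)$ for every $\rho>0$, normalized or not. Increasing $\rho$ in the operator order decreases $G(\rho)$.

### A. Optimality of the covariant measurement

A weighting is *unitarily invariant* if $\langle X,\mathcal W(\rho)X\rangle$ is unchanged when $\rho$ and $X$ are conjugated by the same unitary. For such a weighting, rotating the state is equivalent to rotating the measurement. Let $U$ be Haar random, and let $F_U$ be the Fisher information matrix at $\rho$ of the measurement $\{U^\dagger\Pi_\xi U\}$. The average scaled WMSE is $\operatorname{Tr}[\mathcal W(\rho)\,\mathrm E F_U^{-1}]$. The average log volume is a constant minus $\frac12\mathrm E\ln\operatorname{Det}F_U$.

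Take spectral decompositions $\Pi_\xi=\sum_jw_{\xi j}|\psi_{\xi j}\rangle\langle\psi_{\xi j}|$ and put $\phi_{\xi j}=U^\dagger\psi_{\xi j}$. The Cauchy–Schwarz inequality, applied to each outcome, gives

$$\langle X,F_UX\rangle\le\sum_{\xi,j}w_{\xi j}\frac{\langle\phi_{\xi j}|X|\phi_{\xi j}\rangle^2}{\langle\phi_{\xi j}|\rho|\phi_{\xi j}\rangle}.$$

Each $\phi_{\xi j}$ has law $\mu$, and the weights sum to $d$. Therefore $\mathrm EF_U\le G$, so $K=G^{-1/2}F_UG^{-1/2}$ satisfies $\mathrm EK\le1$.

Apply $1/x\ge2-x$ and $\ln x\le x-1$ to the eigenvalues of $K$, and then average. We get $\mathrm EK^{-1}\ge1$ and $\mathrm E\ln\operatorname{Det}K\le0$, that is,

$$\mathrm EF_U^{-1}\ge G^{-1},\qquad \mathrm E\ln\operatorname{Det}F_U\le\ln\operatorname{Det}G. \tag{9}$$

The covariant measurement has $F_U=G$ for every $U$, so it attains both bounds. This proves part 2.

### B. Efficiency of the covariant measurement

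The remaining parts follow from one identity, proved in Appendix A.

**Lemma 1.** *Let $\rho>0$ and $S_t=(1+t\rho)^{-1}$. For all $X\in\mathcal T$,*

$$\langle X,GX\rangle=\int_0^\infty\Big\{\operatorname{tr}(XS_tXS_t)+[\operatorname{tr}(XS_t)]^2\Big\}\det S_t\;\mathrm dt. \tag{10}$$

First let $\rho=uP+vQ$ with $u,v>0$, where $P$ has rank $r$ and $Q=1-P$ has rank $k=d-r$. Then $S_t=xP+yQ$, with $x=1/(1+ut)$ and $y=1/(1+vt)$. Decompose $X\in\mathcal T$ orthogonally as

$$X=A+B+C+\theta\sqrt{\frac{rk}{d}}\Big(\frac Pr-\frac Qk\Big).$$

Here $A$ and $C$ are traceless and supported on $P$ and $Q$, respectively, and $B=PXQ+QXP$. The expression in braces in Eq. (10) equals

$$x^2\|A\|^2+xy\|B\|^2+y^2\|C\|^2+\theta^2\,\frac{kx^2+ry^2+rk(x-y)^2}{d}. \tag{11}$$

So $G$ is already diagonal. Its eigenvalues on the four components are

$$(a,b,c)=\int_0^\infty(x^2,xy,y^2)\,x^ry^k\,\mathrm dt,\qquad \beta=\frac{k(r+1)a-2rkb+r(k+1)c}{d}, \tag{12}$$

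with multiplicities $r^2-1$, $2rk$, $k^2-1$, and $1$. This determines the scaled MSE matrix along all the segments considered in Ref. [1].

Now let $u\to1/r$ and $v\to0$. After substituting $t\mapsto t/u$, monotone convergence gives $\int_0^\infty x^my^n\,\mathrm dt\to r/(m-1)$, read as $+\infty$ when $m=1$. Consequently,

$$\frac1a\to1+\frac1r,\qquad \frac1b\to1,\qquad \frac1c\to1-\frac1r,\qquad\frac1\beta\to1-\frac1r. \tag{13}$$

Summing with multiplicities, we find

$$\operatorname{Tr}G^{-1}\to d^2-1+\frac{r^2-1-k^2}{r}=d^2+2d-1-\frac{d^2+1}{r}. \tag{14}$$

For $r=1$ the component $A$ is absent, and $G^{-1}$ tends to the projector onto the $2(d-1)$-dimensional space of the operators $B$.

For a general approach to $P/r$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\rho$. Let $P'$ be the spectral projector of the first $r$, and put $Q'=1-P'$. Then $P'\to P$ and

$$\lambda_rP'+\lambda_dQ'\le\rho\le\lambda_1P'+\lambda_{r+1}Q'.$$

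Since $G^{-1}$ increases with $\rho$, it is squeezed between two matrices that have the limit just computed. This proves part 3.

For comparison, Scott [2] showed that an IC measurement with $d^2$ outcomes has average scaled MSE at least $d^2+d-1-\operatorname{tr}\rho^2$. In the pure-state limit, the covariant measurement thus improves $d^2+d-2$ to $2(d-1)$, a factor of $(d+2)/2$. The volume of its uncertainty ellipsoid tends to zero, because $1/\beta\to0$.

### C. Divergence at the boundary

This step uses Lemma 1 but none of the eigenvalues found above. Let $\rho$ be any state of full rank, and let $X\in\mathcal T$ have unit norm. Since $0<S_t\le1$, the expression in braces in Eq. (10) is at most $1+d$. In $\det S_t$, keep only the factors belonging to the largest eigenvalue $\lambda_1\ge1/d$ and the smallest eigenvalue $\lambda\le1/2$. Then

$$\langle X,GX\rangle\le\int_0^\infty\frac{d(d+1)\,\mathrm dt}{(1+t)(1+\lambda t)}=\frac{d(d+1)\ln(1/\lambda)}{1-\lambda}\le2d(d+1)\ln\frac1\lambda. \tag{15}$$

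By Eq. (9), every IC measurement and every unitarily invariant weighting therefore satisfy

$$\operatorname{Tr}[\mathcal W(\rho)\,\mathrm EF_U^{-1}]\ge\frac{\langle X,\mathcal W(\rho)X\rangle}{2d(d+1)\ln(1/\lambda)} \tag{16}$$

for every unit $X\in\mathcal T$. Any weighting that grows faster than $\ln(1/\lambda)$ in some direction thus has a divergent average error.

A monotone Riemannian metric is unitarily invariant, and on commuting directions it is a constant multiple of the classical Fisher metric [15]. In the normalization of Ref. [1], which includes the Bures metric, this reads

$$\langle X,\mathcal W(\rho)X\rangle=\tfrac14\operatorname{tr}(\rho^{-1}X^2)\qquad\text{if }X\in\mathcal T\text{ and }X\rho=\rho X. \tag{17}$$

Choose $X=(|1\rangle\langle1|-|d\rangle\langle d|)/\sqrt2$ in the ordered eigenbasis of $\rho$. Then $\langle X,\mathcal W(\rho)X\rangle\ge1/(8\lambda)$, and Eq. (16) gives part 4. The theorem is proved. ∎

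The divergence of the Bures volume of the uncertainty ellipsoid, also noted in Ref. [1], follows in the same way. The Bures weighting $\frac12\sum_{j,l}|X_{jl}|^2/(\lambda_j+\lambda_l)$ has all its eigenvalues on $\mathcal T$ at least $1/4$, and one at least $1/(8\lambda)$. By Eq. (15), $\operatorname{Det}G$ grows at most like a power of $\ln(1/\lambda)$. Hence $\operatorname{Det}\mathcal W/\operatorname{Det}G\to\infty$.

## IV. Illustration with a qubit

As a check, take a qubit whose Bloch vector has length $0<s<1$. Then $r=k=1$, $u=(1+s)/2$, and $v=(1-s)/2$. Put $\ell=\ln[(1+s)/(1-s)]$. The identities $sxy=ux-vy$ and $\int_0^\infty xy\,\mathrm dt=\ell/s$ reduce Eq. (12) to

$$b=\frac{2s-(1-s^2)\ell}{2s^3},\qquad\beta=\frac{\ell-2s}{s^3},$$

in agreement with Ref. [1].

The scaled MSE $2/b+1/\beta$ tends to $9/2$ as $s\to0$ and to $2$ as $s\to1$. The scaled Bures error is $1/b+1/[2\beta(1-s^2)]$. With $\lambda=(1-s)/2$, it is asymptotic to $1/[8\lambda\ln(1/\lambda)]$ as $s\to1$. The dependence on $\lambda$ in part 4 therefore cannot be improved in general.

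## V. Summary

We have reproved the main results of Ref. [1] by elementary means. The optimal reconstruction follows from an orthogonality relation, and the optimality of the covariant measurement from two tangent lines. The behavior near the boundary follows from one Gaussian integral. That integral also explains the limitation of nonadaptive schemes: their average Fisher information grows at most like $\ln(1/\lambda)$, whereas every monotone metric grows at least like $1/\lambda$.

## Appendix A: Proof of Lemma 1

Let $g\in\mathbb C^d$ have density $\pi^{-d}e^{-|g|^2}$. Its direction has law $\mu$ and is independent of its length, and $\mathrm E|g|^2=d$. Using Eq. (8) and $1/q=\int_0^\infty e^{-tq}\,\mathrm dt$, we get

$$\langle X,GX\rangle=\mathrm E\,\frac{\langle g|X|g\rangle^2}{\langle g|\rho|g\rangle}=\int_0^\infty\mathrm E\Big[\langle g|X|g\rangle^2e^{-t\langle g|\rho|g\rangle}\Big]\mathrm dt.$$

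The integrals may be interchanged because the integrand is nonnegative.

The substitution $g\mapsto S_t^{1/2}g$ turns the inner expectation into $\det S_t\cdot\mathrm E\langle g|Y|g\rangle^2$, where $Y=S_t^{1/2}XS_t^{1/2}$. In an eigenbasis of $Y$ we have $\langle g|Y|g\rangle=\sum_jy_j|g_j|^2$. The $|g_j|^2$ are independent with mean and variance $1$. Hence $\mathrm E\langle g|Y|g\rangle^2=\operatorname{tr}Y^2+(\operatorname{tr}Y)^2$, which gives Eq. (10). ∎

## Appendix B: Maximum-likelihood estimation

Here we prove Eq. (7). All constants depend only on $\rho$ and the measurement.

Let $L_1,\dots,L_N$ be the observed scores. They are bounded, since $\|L_\xi\|\le\operatorname{tr}(\Pi_\xi)/p_\xi\le1/\lambda$. Put

$$\bar L=\frac1N\sum_iL_i,\qquad\hat F=\frac1N\sum_i|L_i\rangle\!\rangle\langle\!\langle L_i|,\qquad\eta=\|\bar L\|+\|\hat F-F\|.$$

Then $\hat\rho_{\rm BLUE}=\rho+F^{-1}\bar L$. Both $\bar L$ and $\hat F-F$ are means of bounded, independent, centered variables, so $\mathrm E\eta^4=O(N^{-2})$.

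Write $\hat\rho_{\rm ML}=\rho+\Delta$ and $z_i=\langle L_i,\Delta\rangle$. The likelihood ratio of $\hat\rho_{\rm ML}$ to $\rho$ is $\prod_i(1+z_i)\ge1$. The $z_i$ are bounded and exceed $-1$, so $\ln(1+z_i)\le z_i-\kappa z_i^2$ for a constant $\kappa>0$. Summing over $i$ gives

$$\kappa\langle\Delta,\hat F\Delta\rangle\le\langle\bar L,\Delta\rangle.$$

If $\eta$ is below a sufficiently small constant, then $\hat F\ge F/2$, and so $\|\Delta\|=O(\eta)$. The MLE then lies in the interior of the state space and satisfies the likelihood equation

$$0=\frac1N\sum_i\frac{L_i}{1+z_i}=\bar L-\hat F\Delta+O(\|\Delta\|^2)=\bar L-F\Delta+O(\eta^2).$$

Thus $\|\Delta-F^{-1}\bar L\|=O(\eta^2)$. The same bound holds when $\eta$ exceeds that constant, because the left side is bounded. Squaring and taking expectations proves Eq. (7). ∎
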